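# Search Space Geometry for Learning Unambiguous Grammars from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of grammars from positive examples labeled with their categories, the setting of Muresan's learnability theorem for Well-Founded Grammars. We replace the grammar lattice by a polytope of rule weights, in which counting strings does the work of negative examples. This gives a learnability theorem for all unambiguous context-free grammars. If the target has $s$ symbols and rules of length at most $k$, it has a characteristic set of fewer than $s^{k+1}$ positive examples, from which the language of every category is identified exactly. For fixed $k$, the learner runs in time polynomial in its input. Nonterminal separability, conformality and the representative set are not needed. The number of examples is optimal up to a factor depending on $k$, and it becomes exponential if either unambiguity or the categories are dropped.

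## 1 Introduction

Formal language theory and computational linguistics both ask what must be assumed about a grammar before it can be learned efficiently from positive examples. Lexicalized Well-Founded Grammars (LWFGs) (Muresan and Rambow, 2007; Muresan, 2011) are designed to be learned from a few examples, each carrying its category. Muresan (2012) isolates their context-free core, the Well-Founded Grammars (WFGs), and proves a learnability theorem by searching a complete lattice of grammars.

That theorem has six assumptions: 1) the nonterminals are partially ordered; 2) the examples carry their categories; 3) the target is unambiguous; 4) it is non-terminally separable (NTS); 5) the learner receives a *representative set*, with one simplest example per rule; and 6) the target is *conformal* to the data, so that no rule can be generalized with a gain in coverage or specialized without a loss. The first four are described there as essential. The conclusion is that the learner reaches a top element of the lattice which covers the given examples. Assumption 4 alone confines the theorem to deterministic languages (Boasson and Sénizergues, 1985).

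The closest other work is that of Angluin (1987), who learns all context-free grammars with known nonterminals and bounded rule length in polynomial time. Her learner uses equivalence and nonterminal membership queries, and therefore negative information. From positive data alone, grammars with a bounded number of rules are identifiable in the limit (Shinohara, 1994), but that result gives no polynomial bounds. Efficient learners from positive data assume a form of substitutability (Clark and Eyraud, 2007; Kuriyama, 2026), the NTS property with conditions on the distribution (Clark, 2006), or unlabeled parse trees of a reversible grammar (Sakakibara, 1992). Annotating every prefix of every example makes arbitrary countable classes identifiable, in an information-theoretic sense (Charikar et al., 2026).

In this paper we show that, for each bound on rule length, assumptions 2 and 3 suffice. We also strengthen the conclusion from covering the data to identifying the language of every category, with an explicit number of examples (Theorem 2). When a representative set is available, the bound on rule length can be replaced by a bound on a parameter that is zero for NTS grammars (Theorem 3). The result extends to mildly context-sensitive grammars (Theorem 4). Finally, the number of examples has the optimal order, and neither remaining assumption can be removed (Theorem 5).

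We borrow the fixed set of candidate rules from Angluin (1987), and the counting of strings in unambiguous grammars from Chomsky and Schützenberger (1963). Preferring less general hypotheses is an old idea (Angluin, 1980; Muggleton, 1996), and dimension arguments are standard in learning weighted automata (Beimel et al., 2000). The step that is new, to our knowledge, is that a linear program computes from a few positive examples the exact number of strings of each length, and thereby enforces all the negative constraints.

For exact identification in general, we bound the number of examples and not their length. Their total length is polynomial for NTS grammars, for right-linear grammars, and for correctness up to any prescribed string length. Section 2.5 explains the obstacle to a general bound.

## 2 Unambiguous Grammars

We fix nonempty finite sets $\Sigma$ of terminals and $N$ of nonterminals, or *categories*, both known to the learner. We write $s=|N|+|\Sigma|$.

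**Definition 1.** *A grammar $G$ is a finite set of rules $A\to X_1\dots X_n$, where $A\in N$, $X_i\in N\cup\Sigma$, and $n\ge1$ is the length of the rule. We write $L_A$ for the set of strings derived from $A$, and put $L_a=\{a\}$ for $a\in\Sigma$. The set of observables of $G$ is*
$$Ob(G)=\{\langle w,A\rangle \mid A\in N,\ w\in L_A\}.$$
*The grammar is unambiguous if every observable has exactly one parse tree.*

When every nonterminal takes part in the derivation of some sentence, this is the usual notion of unambiguity. The length of $\langle w,A\rangle$ is $|w|$. For $\ell\in\{0,1,\dots,\infty\}$, we write $H\equiv_\ell G$ if $H$ and $G$ have the same observables of length at most $\ell$.

WFGs are a special case. In a WFG, terminals occur only in *lexical* rules $A\to a$, whose left-hand sides are preterminals, and there are no cycles. The nonterminals are ordered with the start symbol on top, and each non-preterminal has a rule whose right-hand side lies strictly below it. In particular, every nonterminal derives a string.

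Figure 1 gives our illustrative example, a WFG for even palindromes. This language is not deterministic, so it has no NTS grammar.

| Lexical rules | Other rules |
|---|---|
| $A\to a,\quad B\to b,\quad C\to a\mid b$ | $S\to AA\mid BB\mid ASA\mid BSB$ |

Figure 1: An unambiguous WFG. The category $C$ invites overgeneralization.

### 2.1 Properties and Principles for Learning

**1) Characteristic sets.** The learner receives a finite sample $E\subseteq Ob(G)$. A finite set $T\subseteq Ob(G)$ is *characteristic* for $G$ if, on every sample with $T\subseteq E\subseteq Ob(G)$, the learner returns a grammar with the same observables as $G$ (de la Higuera, 1997; Mousawi and Zilles, 2025). Thus further correct examples, however they are chosen, cannot mislead the learner.

**2) Chains.** A *chain rule* has the form $A\to B$ with $B\in N$. The *chain-free form* $G^\circ$ contains $A\to\beta$ whenever $A$ rewrites to some $B$ by zero or more chain rules and $B\to\beta$ is a non-chain rule of $G$. Contracting chains maps the parse trees of $G$ onto those of $G^\circ$, preserving root and yield. Hence $Ob(G^\circ)=Ob(G)$, and $G^\circ$ is unambiguous if $G$ is.

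**3) Candidate rules.** A *candidate set* is a nonempty finite set $R$ of non-chain rules. It *admits* $G$ if $G^\circ\subseteq R$. We write $R_A$ for its rules with left-hand side $A$, and $k$ for its greatest rule length. The set of all non-chain rules of length at most $k$ admits every grammar whose rules have length at most $k$. Its cardinality is at most
$$(s-1)(s+\dots+s^k)<s^{k+1}.$$

**4) Counts.** For a candidate $r=(A\to X_1\dots X_n)$, let $m_r(w)$ be the number of factorizations $w=u_1\dots u_n$ with $u_i\in L_{X_i}$. The languages here are those of the target, whether or not $r$ is one of its rules. Let $c_X(j)$ be the number of strings of length $j$ in $L_X$, and put
$$c_r(j)=\sum_{|w|=j}m_r(w)=\sum_{\substack{j_1+\dots+j_n=j\\ j_i\ge1}}\ \prod_{i=1}^n c_{X_i}(j_i).\tag{1}$$
Since $r$ is not a chain rule, every factor derived from a nonterminal is shorter than $w$. Therefore, for $|w|=j$, both $m_r(w)$ and $c_r(j)$ *depend only on the observables of length less than $j$*.

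### 2.2 Grammar Polytope as Search Space

In this section $G$ is unambiguous and admitted by $R$. We give each candidate $r$ a weight $x_r$. To each pair $\langle w,A\rangle\in\Sigma^+\times N$ we attach the linear equation
$$\sum_{r\in R_A}m_r(w)\,x_r=\begin{cases}1&\text{if }w\in L_A,\\0&\text{otherwise.}\end{cases}\tag{2}$$
The equation is *positive* in the first case and *negative* in the second. Its length is $|w|$.

**Definition 2.** *For $\ell\in\{0,1,\dots,\infty\}$, the grammar polytope $Q_\ell$ is the set of $x\in[0,1]^R$ that satisfy all equations (2) of length at most $\ell$. For finite $j\ge1$, $Q_j^+$ is the set of points of $Q_{j-1}$ that satisfy all positive equations of length $j$.*

We obtain a descending chain
$$[0,1]^R=Q_0\supseteq Q_1^+\supseteq Q_1\supseteq Q_2^+\supseteq Q_2\supseteq\cdots.$$
For a nonempty convex $Q\subseteq[0,1]^R$, let $supp(Q)$ be the grammar consisting of the rules that have positive weight at some point of $Q$. By averaging, there is a single point of $Q$ at which exactly these rules have positive weight.

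**Theorem 1.** *Every $Q_\ell$ contains the indicator vector $\chi$ of $G^\circ$. If $Q\subseteq Q_\ell$ is nonempty and convex, then $supp(Q)\equiv_\ell G$. There are at most $|R|$ indices $j$ with $Q_j\ne Q_{j-1}$.*

*Proof.* At $x=\chi$, the left-hand side of (2) counts the choices of a root rule of $G^\circ$ together with a matching factorization of $w$. Distinct choices extend to distinct parse trees, and every parse tree gives such a choice. By unambiguity the count is $1$ if $w\in L_A$, and it is $0$ otherwise.

Let $H=supp(Q)$, and choose $x\in Q$ that is positive exactly on $H$. We prove $H\equiv_jG$ by induction on finite $j\le\ell$, the case $j=0$ being trivial. Let $|w|=j$. By the induction hypothesis, $A$ derives $w$ in $H$ if and only if some $r\in R_A$ has $x_r>0$ and $m_r(w)>0$. All terms in (2) are nonnegative, so this holds if and only if their sum is positive. By (2), that is equivalent to $w\in L_A$.

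Finally, when linear equations cut a convex set down to a nonempty proper subset, its dimension falls. The dimension of $Q_0$ is $|R|$. □

We define $\top=supp(Q_\infty)$. By Theorem 1, $Ob(\top)=Ob(G)$. The equations depend only on $R$ and $Ob(G)$, so $\top$ is canonical. It contains the chain-free form of every unambiguous grammar that is admitted by $R$ and has these observables. We also define $\lambda(\ell)$ as the least $j$ with $Q_j=Q_\ell$. This number is at most $\ell$, and it is finite even for $\ell=\infty$.

The learner never sees a negative equation. The next lemma shows that all those of a given length, of which there may be exponentially many, amount to one minimization per category.

**Lemma 1.** *For each $A\in N$ and $j\ge1$,*
$$\min_{x\in Q_j^+}\ \sum_{r\in R_A}c_r(j)\,x_r=c_A(j).$$
*The points of $Q_j^+$ that attain this minimum for every $A$ are exactly the points of $Q_j$.*

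*Proof.* Let $x\in Q_j^+$. We sum the left-hand side of (2) over all strings of length $j$. By (1) and the positive equations,
$$\sum_{r\in R_A}c_r(j)\,x_r=c_A(j)+\sum_{\substack{|w|=j\\ w\notin L_A}}\ \sum_{r\in R_A}m_r(w)\,x_r .$$
The double sum is nonnegative. It vanishes exactly when $x$ satisfies all negative equations of length $j$ for $A$, as $\chi$ does. □

It remains to show that a few positive equations imply the others. Let $len(E)$ be the greatest length of a member of $E$, with $len(\emptyset)=1$.

**Definition 3.** *A sample $E\subseteq Ob(G)$ is $\ell$-complete if:*

1. *for every finite $j$ with $1\le j\le\ell$, every point of $Q_{j-1}$ that satisfies the equations of the length-$j$ members of $E$ lies in $Q_j^+$; and*
2. *$\lambda(\ell)\le k\cdot len(E)$.*

Adding observables preserves both conditions. Moreover, completeness can be achieved for every target. Conformality cannot: it already fails when a right-hand side contains a non-preterminal that has only one rule, since unfolding that rule loses no coverage.

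**Lemma 2.** *For every $\ell\in\{1,2,\dots,\infty\}$ there is an $\ell$-complete sample $T_\ell$ of at most $|R|$ observables, each of length at most $\lambda(\ell)$.*

*Proof.* Write $\lambda=\lambda(\ell)$. For $j=1,\dots,\lambda$, start with $Q_{j-1}$. While some point of the current polytope violates a positive equation of length $j$, put the corresponding observable in $T_\ell$ and impose its equation. The polytope always contains $\chi$, and each step lowers its dimension. The process therefore stops, and it stops at $Q_j^+$.

All these polytopes belong to one descending chain, so at most $|R|$ observables are chosen altogether. Condition 1 now holds for $j\le\lambda$. It also holds for $\lambda<j\le\ell$, because there $Q_{j-1}=Q_j^+=Q_j$.

Condition 2 holds if $\lambda\le k$, or if an observable of length $\lambda$ was chosen. In the remaining case $Q_{\lambda-1}=Q_\lambda^+\supsetneq Q_\lambda$. This is a further fall in dimension, so at most $|R|-1$ observables have been chosen.

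In this case some equation of length $\lambda$ holds at $\chi$ and fails at another point, so it has a nonzero coefficient $m_r(w)$. A corresponding factorization of $w$ has a factor $u_i$ of length at least $\lambda/k>1$. Its symbol $X_i$ must be a nonterminal. Adding $\langle u_i,X_i\rangle$ to $T_\ell$ gives condition 2. □

### 2.3 Learnability Theorem

Algorithm 1 builds the polytopes in order of length. The coefficients needed at length $j$ depend only on shorter observables, which the earlier rounds have already determined. We write $m_r^H$ for $m_r$ computed from the languages of a grammar $H$.

**Algorithm 1** `Learn`$(R,E)$

1. Set $Q\leftarrow[0,1]^R$.
2. For $j=1,\dots,k\cdot len(E)$:
   - (a) Set $H\leftarrow supp(Q)$.
   - (b) Let $Q'$ be the set of $x\in Q$ with $\sum_{r\in R_A}m_r^H(w)x_r=1$ for all $\langle w,A\rangle\in E$ of length $j$. If $Q'$ is empty, go to step 3.
   - (c) Compute $\hat c_r(j)$ for each $r$ by the right-hand side of (1), using the stored values $\hat c_B(i)$, $i<j$, for the nonterminals $B$.
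   - (d) For each $A$, store $\hat c_A(j)\leftarrow\min_{x\in Q'}\sum_{r\in R_A}\hat c_r(j)x_r$. If one of these values is not an integer between $0$ and $|\Sigma|^j$, go to step 3.
   - (e) Let $Q$ be the set of $x\in Q'$ with $\sum_{r\in R_A}\hat c_r(j)x_r=\hat c_A(j)$ for all $A$.
3. Set $H\leftarrow supp(Q)$. Return $H$ together with a rule $A\to w$ for each $\langle w,A\rangle\in E\setminus Ob(H)$.

For the grammar in Figure 1, suppose that the candidates are the lexical rules and
$$S\to AA\mid BB\mid CC\mid ASA\mid BSB\mid CSC,$$
the latter with weights $x_1,\dots,x_6$. Let the sample consist of the lexical observables and the strings $aa,bb,aaaa,bbbb$ with category $S$.

At length 2, the examples give $x_1+x_3=x_2+x_3=1$. The count is $x_1+x_2+4x_3=2+2x_3$, so minimizing it removes $S\to CC$. At length 4, the examples give $x_4+x_6=x_5+x_6=1$. The count is $2x_4+2x_5+8x_6=4+4x_6$, so $S\to CSC$ is removed too.

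**Theorem 2 (Learnability Theorem).** *Algorithm 1 runs in time polynomial in $s$ and the sizes of $R$ and $E$, and its output derives every member of $E$.*

*Let $G$ be any unambiguous grammar admitted by $R$, and let $\ell\in\{1,2,\dots,\infty\}$. There is a set $T_\ell\subseteq Ob(G)$ of at most $|R|$ observables, each of length at most $\lambda(\ell)\le\ell$, such that for every finite $E$,*
$$T_\ell\subseteq E\subseteq Ob(G)\quad\Longrightarrow\quad \mathtt{Learn}(R,E)\equiv_\ell G .$$
*For $\ell=\infty$ the output is $\top$. In particular, with all non-chain rules of length at most $k$ as candidates, every unambiguous grammar with rules of length at most $k$ has a characteristic set of fewer than $s^{k+1}$ positive examples.*

*Proof.* We first consider an arbitrary input. Every constraint involves the rules of a single category, so $Q'$ is a product of polytopes, one per category. The minima in (d) are therefore attained simultaneously, and $Q$ never becomes empty.

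The numbers $m_r^H(w)\le2^j$ are computed by chart parsing followed by dynamic programming along the right-hand side of $r$. The test in (d) ensures that each $\hat c_r(j)$ is an integer no greater than $(2|\Sigma|)^j$. It is computed by repeated convolution.

Thus, in round $j$, each polytope has at most $2|R|+|E|+j|N|$ constraints, with integer coefficients of $O(j\log(2|\Sigma|))$ bits. Its support is found by maximizing each coordinate. A round therefore solves at most $|R|+|N|+1$ linear programs, each in polynomial time (Khachiyan, 1979). Step 3 ensures that the output derives all of $E$.

Now take $T_\ell$ from Lemma 2, so that $E$ is $\ell$-complete. We claim that each round $j\le\min(\ell,\,k\cdot len(E))$ is completed, with $Q=Q_j$ and $\hat c_A(j)=c_A(j)$ for all $A$.

Assume this for the earlier rounds, so that round $j$ begins with $Q=Q_{j-1}$. Theorem 1 gives $H\equiv_{j-1}G$. Hence $m_r^H(w)=m_r(w)$ for $|w|=j$, and (1) gives $\hat c_r(j)=c_r(j)$. By completeness, $Q'=Q_j^+$, which is nonempty. By Lemma 1, step (d) finds the true counts and passes its test, and step (e) produces $Q_j$. This proves the claim.

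Since $\lambda(\ell)\le\min(\ell,\,k\cdot len(E))$, the algorithm reaches $Q=Q_\ell$. Any later rounds leave a nonempty convex subset of it. By Theorem 1, the grammar $H$ of step 3 satisfies $H\equiv_\ell G$. The added rules then have more than $\ell$ terminals, so they do not affect strings of length at most $\ell$.

If $\ell=\infty$, the claim covers every round. The final polytope is $Q_\infty$, and no rule is added. □

On any enumeration of $Ob(G)$, the learner thus converges to the single grammar $\top$. It is given neither the lexical rules, nor an order, nor an indication of which examples matter. Its running time does not rely on padding by long examples. For finite $\ell$, examples of total length at most $\ell|R|$ make it correct on all strings of length at most $\ell$.

### 2.4 Long Rules and Tuples of Strings

A representative set can be used to shrink the candidate set. Let $G$ be an unambiguous WFG with representative set $E_R$, and put $t=len(E_R)$. We use only the fact that $E_R$ consists of one observable for each non-lexical rule, with that rule at the root of its tree.

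An *edge* of a representative string $w$ is an occurrence of a proper substring of $w$, together with a category that derives it. An edge is *clear* if every other edge sharing a position with it has its span strictly inside the span of that edge. A *tiling* is a sequence of edges whose spans partition $w$ from left to right. Each rule of length at least 2 determines a tiling of its representative, formed by the children of the root.

**Definition 4.** *The overlap of $(G,E_R)$ is the least $d$ such that each of the tilings determined by the rules of $G$ has at most $d$ edges that are not clear.*

The overlap never exceeds the greatest rule length. Recall that $G$ is NTS if $A\Rightarrow^*\alpha\beta\gamma$ and $B\Rightarrow^*\beta$ together imply $A\Rightarrow^*\alpha B\gamma$.

**Theorem 3.** *For each fixed $d$ there is a polynomial-time learner with the following property. Given $E_R$, it has a characteristic set of at most*
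$$|N|\Big(|\Sigma|+|E_R|\big(t^2+(|N|t^2)^d\big)\Big)$$
*observables for every unambiguous WFG of overlap at most $d$, whatever the length of its rules.*

*Every unambiguous NTS WFG has overlap $0$. For such a grammar, the learner with $d=0$ returns $G$ itself, and the characteristic examples have length at most $t$.*

*Proof.* Let $C$ be the set of observables whose strings occur as substrings of representatives. Then $|C|\le|N||E_R|t^2$. The learner reads the edges from $E$, and it obtains exactly the true edges whenever $C\subseteq E\subseteq Ob(G)$.

It lists all tilings with at most $d$ edges that are not clear. Distinct clear edges are disjoint, so a tiling is determined by its other edges and is easily recovered from them. A representative has fewer than $|N|t^2$ edges, and hence at most $(|N|t^2)^d$ such tilings.

Let $R$ consist of all rules $A\to a$ and $A\to\beta$, where $A\in N$, $a\in\Sigma$, and $\beta$ is the category sequence of a listed tiling. This set admits $G$, and it is the same for all samples containing $C$. The learner runs Algorithm 1 with it. By Theorem 2, $C\cup T_\infty$ is characteristic, and it has at most $|C|+|R|$ members.

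Now let $G$ be NTS. If $A$ and $B$ derive a common string, then $A\Rightarrow^*B\Rightarrow^*A$, so $A=B$ because there are no cycles. Thus distinct categories have disjoint languages, and $G$ has no chain rules.

By the NTS property, every edge of a representative is a non-root node of some parse tree of it, and hence of its only tree. An edge that meets a child of the root is therefore that child or a descendant of it, and a proper descendant has a strictly smaller span. So the children of the root are clear, and they form the only tiling by clear edges. The overlap is $0$, and the listed sequences are exactly the right-hand sides of the non-lexical rules.

It remains to show that $Q_t=\{\chi\}$, which gives $\top=G$ and $\lambda(\infty)\le t$. Let $x\in Q_t$. The equations of length 1 fix its lexical coordinates. If $B\to\beta$ has representative string $w$ and $A\neq B$, the negative equation of $\langle w,A\rangle$ forces $x_{A\to\beta}=0$. Thus all candidates outside $G$ have weight zero. By unambiguity, the equation of $\langle w,B\rangle$ then reads $x_{B\to\beta}=1$. □

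The arithmetic grammar of Muresan (2012, Figure 1) has chain rules, so it is not NTS in this literal sense. With the representative set given there it has overlap 2, and Theorem 3 applies. No choice between left and right recursion has to be imposed, since $\top$ contains both the left-recursive and the right-recursive rule for sums.

The method also applies to multiple context-free grammars (Seki et al., 1991). Here each category derives tuples of strings, of a known arity at most $f$. A rule $A\to g(B_1,\dots,B_n)$ forms a tuple by concatenating terminals and components of its arguments, using each component exactly once. We define its length as $n$ plus the number of terminal occurrences. The length of a tuple is the sum of the lengths of its components.

**Theorem 4.** *For fixed $f$ and $k$, Theorem 2 holds for all unambiguous multiple context-free grammars with arities at most $f$ and rule lengths between $1$ and $k$, with $|R|=O(s^{k+1})$.*

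*Proof.* Every derived tuple has positive length. Call a rule a chain rule if it has one argument and no terminals. Composing chain rules with a non-chain rule below them preserves the length of that rule, so the chain-free form is obtained as before.

A rule is specified by its left-hand side, at most $k$ symbols, and an arrangement of at most $fk$ items into at most $f$ components. There are therefore $O(s^{k+1})$ non-chain rules, and we take all of them as $R$.

Let $m_r(w)$ be the number of choices of $u_i\in L_{B_i}$ with $g(u_1,\dots,u_n)=w$. Each $u_i$ is shorter than $w$. Lengths add, so (1) holds with one factor for each argument and each terminal occurrence. Apart from unambiguity, these are the only facts about rules used in Theorem 1, Lemmas 1 and 2, and the correctness proof of Theorem 2.

In step (d) we replace $|\Sigma|^j$ by $(j+1)^f|\Sigma|^j$, which bounds the number of tuples of length $j$. All coefficients still have polynomially many bits. Each component of each $u_i$ is a substring of a component of $w$, so there are at most $(|w|+1)^{2fk}$ choices of arguments to examine. Membership and the values $m_r^H(w)$ can thus be tabulated over tuples of substrings in polynomial time. □

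Arity 2 already suffices to generate the tree-adjoining languages. A tuple can also pair a sentence with a linearized meaning. Unambiguity is then required only of the pairs, as it is of the syntagmas of an LWFG. We do not treat the ontology-based constraints of LWFGs.

### 2.5 Limits of Learnability

The following bounds apply to every learner that has characteristic sets for all grammars of the stated class, even if it is given the lexical rules. The first three hold regardless of running time.

**Theorem 5.**

1. *For all $k\ge2$ and $n\ge1$, unambiguous WFGs with $s=5n+6$ and rules of length at most $k$ require $n^{k+1}$ examples in the worst case, even when a representative set is given.*
2. *Without unambiguity, WFGs with rules of length at most 2 require $2^{\Omega(s)}$ examples.*
3. *If only sentences are shown, identifying the languages of unambiguous WFGs with rules of length at most 2 requires $2^{\Omega(s)}$ examples.*
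4. *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time learner for unambiguous WFGs with rules of length at most 2 returns, on all samples containing a characteristic set, an unambiguous grammar over $N$ with rules of length at most 2.*

*Proof.* Parts 1–3 use the tell-tale argument of Angluin (1980). Suppose that $Ob(G)$ is finite, that $o\in Ob(G)$, and that $Ob(G')=Ob(G)\setminus\{o\}$. Then the characteristic set of $G$ must contain $o$. Otherwise the sample $Ob(G')$ would contain the characteristic sets of both grammars.

*Part 1.* Let $\Gamma$ be a set of $n$ letters, $\Sigma=\{0,1\}\cup\Gamma$, and $Y=\{1\}\cup\Gamma$. We take a preterminal for each letter, and categories $S_1,\dots,S_n$. For each set $X$ among $\{0\}$, $Y$, $\{0,a\}$ and $Y\setminus\{a\}$, where $a\in\Gamma$, we take a category $[X]$ that derives the letters of $X$ through chain rules. This makes $5n+6$ symbols.

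In $G$, each $S_h$ has one rule $S_h\to[X_1]\dots[X_k]$ for each $v\in\{0,1\}^k$, where $X_i=\{0\}$ if $v_i=0$ and $X_i=Y$ if $v_i=1$. Thus $S_h$ derives $\Sigma^k$ unambiguously.

For $z\in\Gamma^k$ and $1\le h\le n$, we obtain $G_{z,h}$ by changing the rules of $S_h$. The pattern we use is that of a pseudo unique sink orientation (Bosshard and Gärtner, 2017). Put $v_{k+1}=1-v_1$. In the rule for $v$, start with $X_i=\{0\}$ if $v_i=0$ and $X_i=Y\setminus\{z_i\}$ if $v_i=1$. Then add $z_i$ to $X_i$ exactly when $v_i=v_{i+1}$. This rule derives $w\in\Sigma^k$ if and only if, for each $i$:

- when $w_i\ne z_i$, we have $v_i=0$ if $w_i=0$, and $v_i=1$ otherwise;
- when $w_i=z_i$, we have $v_i=v_{i+1}$.

For $w=z$ these conditions give $v_1=1-v_1$, so there is no solution. For $w\ne z$, at least one bit is fixed outright. Going backwards around the cycle from it, each remaining bit is determined by its own condition, so there is exactly one solution. Hence $G_{z,h}$ is unambiguous, and its observables are $Ob(G)\setminus\{\langle z,S_h\rangle\}$.

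In all these grammars the rule for $v$ derives the string $v$, and all strings derived by a given rule have derivations of the same length. So they have a common representative set, consisting of the pairs $\langle v,S_h\rangle$ and the pairs $\langle a,[X]\rangle$ with $a\in X$. The characteristic set of $G$ must contain all $n^{k+1}$ observables $\langle z,S_h\rangle$.

*Part 2.* Take the lexical rules $Z_0\to0$, $Z_1\to1$, $D\to0\mid1$, $F_0\to\#$ and $B_0\to\#$. For $1\le i\le n$ and $b\in\{0,1\}$, let $G$ also contain
$$F_i\to F_{i-1}D,\qquad B_i\to DB_{i-1},\qquad U_{i,b}\to F_{i-1}Z_b,\qquad S\to U_{i,b}B_{n-i}.$$
Then $s=O(n)$ and $L_S=\#\{0,1\}^n\#$. For $z\in\{0,1\}^n$, obtain $G_z$ by deleting the rules of $S$ with $b=z_i$. This removes exactly the observable $\langle\#z\#,S\rangle$. So $2^n$ examples are needed.

*Part 3.* In $G$, replace the rules of $S$ by $S\to F_nB_0$. In $G_z$, replace each $F_i\to F_{i-1}D$ by $F_i\to F_{i-1}Z_{z_i}$. The sets of sentences do not change. The grammars are now unambiguous, since in $G_z$ the index $i$ must be the first position at which the bits differ from $z$. The tell-tale argument applies to their sentences.

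*Part 4.* We reduce from Exact Cover, which is NP-complete (Karp, 1972). Let $C_1,\dots,C_m$ be nonempty subsets of $\Gamma$. Take a preterminal $[a]$ for each $a\in\Gamma\cup\{\#\}$, and the rules $B_i\to[a][a]$ for $a\in C_i$. Let $E$ consist of their observables and all pairs $\langle aa\#,S\rangle$ with $a\in\Gamma$.

If an exact cover exists, adding $S\to B_i[\#]$ for its members gives an unambiguous WFG whose set of observables is $E$. On input $E$, the learner must then return an unambiguous $H$ with $Ob(H)=E$.

Only $S$ derives strings of length 3, and no category derives $a\#$. So the root rule for $aa\#$ in $H$ is $S\to B_i[\#]$ or $S\to B_i\#$, for some $i$ with $a\in C_i$. Such a rule derives $bb\#$ for every $b\in C_i$. By unambiguity, the sets $C_i$ used in these rules form an exact cover. Running the learner for its polynomial time bound and checking its output thus decides Exact Cover. □

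Part 1 shows that the order $s^{k+1}$ in Theorem 2 is optimal for every fixed $k\ge2$, and that the exponent in Theorem 3 must grow with $d$. Part 4 explains why we allow $\top$ to be ambiguous. We close with the length of the examples.

**Proposition 1.** *If all candidates have the form $A\to a$ or $A\to aB$, then $\lambda(\infty)\le|N|+1$. On the other hand, suppose that some learner has characteristic sets for all unambiguous WFGs with rules of length at most 2, with lengths bounded by a computable function of $s$. Then equivalence of unambiguous context-free grammars is decidable.*

*Proof.* For the first claim, fix $x$ and $A$. The difference between the two sides of (2) is $\sum_{r\in R_A}m_r(w)(x_r-\chi_r)$. View $G^\circ$ as an automaton with states $N$ and one final state. Add an initial state with one transition of weight $x_r-\chi_r$ for each $r\in R_A$. By unambiguity, this weighted automaton computes the difference. A real-weighted automaton with $q$ states that vanishes on all strings shorter than $q$ vanishes everywhere (Berstel and Reutenauer, 2011). Here $q=|N|+2$.

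For the second claim, take two unambiguous grammars. Emptiness and membership of the empty string are decidable, and conversion to Chomsky normal form preserves unambiguity. We may therefore assume that the grammars are reduced, have disjoint nonterminals and rules of length 1 or 2, and introduce letters through preterminals.

Let $S_1,S_2$ be their start symbols, and let $G_i$ be their union with a new rule $S\to S_i$. This is a WFG: order the old nonterminals by the height of their lowest parse tree, breaking ties arbitrarily, and put $S$ on top. If the two languages agree up to the computable bound, the union of the two characteristic sets is a sample of both $G_1$ and $G_2$. The output on that sample has the observables of both, so the languages are equal. Comparing them up to the bound therefore decides equivalence. □

The decidability of this equivalence problem is a long-standing question that, to our knowledge, remains open.

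## 3 Conclusions

We proved that unambiguous grammars can be learned exactly from positive examples labeled with their categories, without separability, conformality, an order or a representative set. The search space is a polytope, and minimizing the number of strings of each length enforces the negative constraints. For rules of bounded length, the learner runs in polynomial time and uses an optimal number of examples up to a constant factor. It handles long rules of bounded overlap when a representative set is given, and it extends to multiple context-free grammars. Bounding the length of the examples in general, and treating the semantic constraints of LWFGs, remain open.
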